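\documentclass{amsart}
\usepackage{amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\ee}{{\bf E}}

\begin{document}

\title{The Optimal Shift that Reverses the Chernoff Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper shows that the Chernoff bound becomes a lower bound when it is evaluated a fixed distance further into the tail, distance being measured in the Fisher metric of the tilted laws. Let $X$ have a finite exponential moment of positive order and rate function $I$, and let $y<z$ be the means of two positive tilts of $X$. If their distance is at least $\pi$, then $\Pr(X>y)\geq e^{-I(z)}$. For a sum of $n$ iid variables, distance $2\sqrt n\arcsin(1/\sqrt n)$ gives this inequality with the factor $(1-1/n)^{n-1}$. For an infinitely divisible law, distance $2$ gives it with the factor $1/e$. In each class no smaller distance works with any positive factor, and at the stated distance the factor is the best possible. The same constants give a finite-sample converse for binary hypothesis tests.
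\end{abstract}

\maketitle

\section{Introduction}

This paper asks how far the Chernoff bound \cite{chernoff} has to be moved before it falls below the tail that it estimates. Let $I$ be the rate function of a random variable $X$, and let $\Xi=I'$ be the corresponding Legendre dual. On the interval of means of the positive exponential tilts of $X$, measure distance by
$$\ell(y,z)\doteq\int_y^z\sqrt{\Xi'(t)}\,dt .$$
On this scale the question has an answer that is the same for all laws:
\begin{equation}
e^{-I(z)}\leq\Pr(X>y)\leq e^{-I(y)}\qquad\mbox{whenever }\ell(y,z)\geq\pi, \label{eq:intro}
\end{equation}
and $\pi$ cannot be lowered. We also find the least shift, and the best factor at that shift, for sums of $n$ iid variables and for infinitely divisible laws. For sums, this is a form of the lower bound in Cram\'er's theorem that holds for every $n$, with constants that depend on $n$ alone.

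The question was prompted by the reversion of the Chernoff bound due to Theodosopoulos \cite{theo}. There the law is tilted into a window $[y,z]$, the mass outside the window is removed by two further Chernoff bounds, and the tilt and the window are found by solving an optimization problem for the law at hand. That paper compares the result with the saddlepoint approximation \cite{daniels}, whose integrand contains $\sqrt{\Xi'}$, and it asks about the gap between the upper and lower bounds. The ratio of the Chernoff bound to the true tail admits no universal bound. Inequality (\ref{eq:intro}) says that the horizontal gap does.

Other general lower bounds built from the moment generating function appear in \cite{stroock,bagdasarov,ostrovsky,zhang}. They too contain free parameters that must be fitted to the law. More precise estimates are known under additional hypotheses, such as log-concavity \cite{brazitikos} or Bernstein-type moment conditions \cite{fan}. We know of no earlier reversion by a universal shift.

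Our tools are classical. They are Esscher tilting, a quadratic minorant of Markov--Stieltjes type \cite{karlin}, Pearson's inequality between skewness and kurtosis \cite{pearson}, and Sturm's comparison argument. The main step is to read Pearson's inequality as a differential inequality for the variance function $1/\Xi'$. Sturm's argument then compares an arbitrary law with the quadratic variance functions studied by Morris \cite{morris}, and it identifies the tilt to use.

The next section proves the lower bound and its counterpart for hypothesis tests. The third section compares them with earlier bounds. The fourth shows that the constants are optimal.

\section{A Lower Bound Obtained by Shifting the Chernoff Bound}

Let $X$ be a nonconstant real random variable with law $\mu$. Put $g(\xi)\doteq\ee[e^{\xi X}]$ and $\Lambda\doteq\log g$. We assume throughout that
$$\xi^\ast\doteq\sup\{\xi:g(\xi)<\infty\}>0 .$$
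On $(0,\xi^\ast)$ the function $\Lambda$ is analytic and $\Lambda''>0$. Hence $\Lambda'$ maps $(0,\xi^\ast)$ increasingly onto an interval $M=(\ee[X],y^\ast)$, whose endpoints may be infinite. Let $\Xi:M\to(0,\xi^\ast)$ be the inverse map. On $M$ the rate function is
$$I(y)\doteq y\,\Xi(y)-\Lambda(\Xi(y)).$$
It satisfies $I'=\Xi>0$, and the Chernoff bound reads $\Pr(X\geq y)\leq e^{-I(y)}$. Left tails are treated by passing to $-X$.

For $m\in M$ and $s=\Xi(m)$, the tilted law $\nu_m(dx)\doteq g(s)^{-1}e^{sx}\mu(dx)$ has mean $m$ and variance
$$V(m)\doteq\Lambda''(s)=1/\Xi'(m).$$
Thus $\ell(y,z)=\int_y^zV^{-1/2}dt=\int_{\Xi(y)}^{\Xi(z)}\sqrt{\Lambda''}\,d\xi$ is the Fisher length of the arc of tilted laws from $\nu_y$ to $\nu_z$. The rate function of $\nu_m$ at a point $x\in M$ is
\begin{equation}
I_m(x)\doteq I(x)-I(m)-s(x-m)=\int_m^x\frac{x-t}{V(t)}\,dt, \label{eq:Im}
\end{equation}
and the definitions give
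\begin{equation}
g(s)e^{-sx}=e^{I_m(x)-I(x)}. \label{eq:tangent}
\end{equation}

In \cite{theo} the function $\Xi$ is taken to be concave. This can fail: a Bernoulli variable has $\Xi'(t)=1/(t(1-t))$. We use a different constraint on its shape, which always holds.

\begin{lemma}
\label{lem:curv}
Suppose that $X=X_1+\dots+X_n$ with independent nonconstant summands. Let $m\in M$, and let $v_i$ be the variance of $X_i$ under the tilt with parameter $\Xi(m)$. Then
$$V''(m)\geq-2\,\frac{\sum_iv_i^2}{\left(\sum_iv_i\right)^2}.$$
In particular, $V''\geq-2$ for every law, $V''\geq-2/n$ for a sum of $n$ iid variables, and $V''\geq0$ for an infinitely divisible law.
\end{lemma}
\begin{proof}
Let $k_j=\Lambda^{(j)}(\Xi(m))$. The chain rule gives
$$V=k_2,\qquad V'=k_3/k_2,\qquad V''=\left(k_4-k_3^2/k_2\right)/k_2^2 .$$
Let $Z_i$ be the tilted and centered $i$th summand, with third and fourth cumulants $k_{3,i}$ and $k_{4,i}$. Pearson's inequality is the observation that
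$$0\leq\ee\left[\left(Z_i^2-v_i-k_{3,i}Z_i/v_i\right)^2\right]=k_{4,i}+2v_i^2-k_{3,i}^2/v_i .$$
Cumulants add over the summands, so the Cauchy--Schwarz inequality yields
$$k_3^2/k_2\leq\sum_ik_{3,i}^2/v_i\leq k_4+2\sum_iv_i^2 .$$
This proves the first assertion. For iid summands the $v_i$ are equal, and an infinitely divisible law is the law of a sum of $n$ iid variables for every $n$.
\end{proof}

For $\kappa\leq1$ define
$$c_\kappa\doteq\int_0^1\frac{dt}{\sqrt{t(1-\kappa t)}},\qquad
\gamma_\kappa\doteq\exp\left\{-\int_0^1\frac{1-\kappa}{1-\kappa t}\,dt\right\}.$$
Then $(c_1,\gamma_1)=(\pi,1)$ and $(c_0,\gamma_0)=(2,1/e)$. With the convention $0^0=1$,
$$c_{1/n}=2\sqrt n\,\arcsin\frac1{\sqrt n},\qquad\gamma_{1/n}=\left(1-\frac1n\right)^{n-1}.$$
These constants enter through two properties of parabolas with second derivative $-2\kappa$.

\begin{lemma}
\label{lem:model}
Let $\kappa\leq1$ and $a<m<b$. Put $w=(m-a)/(b-a)$ and
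\begin{equation}
W(t)=(t-a)(b-t)+(1-\kappa)(t-m)^2. \label{eq:W}
\end{equation}
Then $\int_a^bW^{-1/2}dt=c_\kappa$, and
$$\int_m^b\frac{b-t}{W(t)}\,dt\geq\log\frac{\gamma_\kappa}{w},\qquad
\int_a^m\frac{t-a}{W(t)}\,dt\geq\log\frac{\gamma_\kappa}{1-w}.$$
\end{lemma}
\begin{proof}
An affine change of variable reduces all three integrals to the case $a=0$, $b=1$, $m=w$. Write $\lambda=1-\kappa\geq0$ and $F(w)=\int_0^1W^{-1/2}dt$.

If $\lambda=0$, then $F=\pi=c_1$. If $\lambda>0$, then $W>0$ on $[0,1]$ and
$$F'(w)=\lambda\int_0^1(t-w)W^{-3/2}dt .$$
For $p(t)=w+(1-2w)t$, differentiation gives
$$\frac{d}{dt}\,\frac{p}{\sqrt W}=\frac{1-4\lambda w(1-w)}{2}\cdot\frac{t-w}{W^{3/2}} .$$
The function $p/\sqrt W$ equals $\lambda^{-1/2}$ at both $t=0$ and $t=1$. So $F'(w)=0$ for all but at most two values of $w$, and $F$ is constant on $(0,1)$. Since $W\geq t(1-t)$, we may let $w\downarrow0$ by dominated convergence. In the limit $W=t(1-\kappa t)$, and therefore $F=c_\kappa$.

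Next, for $w\leq t<1$ we have $(t-w)^2\leq t^2$, so that
$$\frac1t-\frac{1-t}{W(t)}=\frac1t\cdot\frac{\lambda(t-w)^2}{t(1-t)+\lambda(t-w)^2}
\leq\frac1t\cdot\frac{\lambda t^2}{t(1-t)+\lambda t^2}=\frac{1-\kappa}{1-\kappa t}.$$
The right hand side is nonnegative, so its integral over $(w,1)$ is at most $-\log\gamma_\kappa$. This gives the first inequality. The reflection $t\mapsto1-t$ gives the second.
\end{proof}

The next lemma selects the tilt. It finds a tilted law whose mean and variance are matched by a two-point law inside the window, and it bounds both weights of that two-point law from below.

\begin{lemma}
\label{lem:key}
Let $\kappa\leq1$, and let $y<z$ be points of $M$ with $\ell(y,z)=c_\kappa$. Suppose that $V''\geq-2\kappa$ on $[y,z]$. Then there are points $y\leq a<m<b\leq z$ such that $V(m)=(m-a)(b-m)$ and such that $w=(m-a)/(b-a)$ satisfies
\begin{equation}
w\geq\gamma_\kappa e^{-I_m(z)},\qquad1-w\geq\gamma_\kappa e^{-I_m(y)}. \label{eq:weights}
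\end{equation}
\end{lemma}
\begin{proof}
For $m\in[y,z]$, define $a=a(m)<m<b=b(m)$ by the factorization
$$V(m)+V'(m)(t-m)-(t-m)^2=(t-a)(b-t).$$
Setting $t=m$ gives $V(m)=(m-a)(b-m)$. The parabola (\ref{eq:W}) becomes
$$W(t)=V(m)+V'(m)(t-m)-\kappa(t-m)^2 .$$
By Lemma \ref{lem:model}, the number $r(m)\doteq\int_m^bW^{-1/2}dt$ lies in $(0,c_\kappa)$. It is continuous in $m$, as one sees by rescaling $[a,b]$ to $[0,1]$ and using dominated convergence. The difference $\ell(m,z)-r(m)$ is positive at $m=y$ and negative at $m=z$. Fix a point $m\in(y,z)$ at which it vanishes, and write $r=r(m)$. Since $\ell(y,z)=c_\kappa=\int_a^bW^{-1/2}dt$, we have both
\begin{equation}
\int_m^z\frac{dt}{\sqrt V}=\int_m^b\frac{dt}{\sqrt W}=r
\qquad\mbox{and}\qquad
\int_y^m\frac{dt}{\sqrt V}=\int_a^m\frac{dt}{\sqrt W}. \label{eq:halves}
\end{equation}

We compare the two right halves by arc length. For $0\leq u\leq r$, define $x(u)$ and $x_0(u)$ by
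$$\int_m^{x(u)}\frac{dt}{\sqrt V}=u=\int_m^{x_0(u)}\frac{dt}{\sqrt W}.$$
Then $x(r)=z$ and $x_0(r)=b$. On $[0,r)$ the derivatives $\sigma\doteq x'=\sqrt{V(x)}$ and $\sigma_0\doteq x_0'=\sqrt{W(x_0)}$ are positive. Moreover $\sigma'=V'(x)/2$ and $\sigma_0'=W'(x_0)/2$. It follows that $\sigma$ and $\sigma_0$ have the same value and the same derivative at $0$, and that
$$\sigma''=\tfrac12V''(x)\,\sigma\geq-\kappa\sigma,\qquad\sigma_0''=-\kappa\sigma_0 .$$
The Wronskian $\sigma'\sigma_0-\sigma\sigma_0'$ vanishes at $0$ and has derivative $(\sigma''+\kappa\sigma)\sigma_0\geq0$. Hence $\sigma/\sigma_0$ starts at $1$ and is nondecreasing on $[0,r)$.

This has two consequences. First,
$$z-m=\int_0^r\sigma\,du\geq\int_0^r\sigma_0\,du=b-m,$$
so $b\leq z$. Second, $\sigma(v)/\sigma(u)\geq\sigma_0(v)/\sigma_0(u)$ whenever $u<v$. Substituting $t=x(u)$ in (\ref{eq:Im}) and using Lemma \ref{lem:model}, we obtain
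\begin{align*}
I_m(z)=\int_0^r\!\!\int_u^r\frac{\sigma(v)}{\sigma(u)}\,dv\,du
&\geq\int_0^r\!\!\int_u^r\frac{\sigma_0(v)}{\sigma_0(u)}\,dv\,du\\
&=\int_m^b\frac{b-t}{W(t)}\,dt\geq\log\frac{\gamma_\kappa}{w}.
\end{align*}
This is the first inequality in (\ref{eq:weights}). The same comparison applies to $V(-t)$ and $W(-t)$, by the second identity in (\ref{eq:halves}). It gives $a\geq y$ and the second inequality.
\end{proof}

We can now reverse the Chernoff bound.

\begin{theorem}
\label{thm:main}
Let $\kappa\leq1$, and let $y<z$ be points of $M$ such that $V''\geq-2\kappa$ on $[y,z]$. If $\ell(y,z)\geq c_\kappa$, then
\begin{equation}
\Pr(X>y)\geq\gamma_\kappa\,e^{-I(z)}. \label{eq:main}
\end{equation}
In particular, the following hold for all $y<z$ in $M$.
\begin{enumerate}
\item[(i)] For every law, $\ell(y,z)\geq\pi$ implies $\Pr(X>y)\geq e^{-I(z)}$.
\item[(ii)] If $X$ is a sum of $n$ iid variables, then $\ell(y,z)\geq2\sqrt n\arcsin(1/\sqrt n)$ implies $\Pr(X>y)\geq(1-1/n)^{n-1}e^{-I(z)}$.
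\item[(iii)] If $X$ is infinitely divisible, then $\ell(y,z)\geq2$ implies $\Pr(X>y)\geq e^{-1-I(z)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $I$ is increasing on $M$, we may decrease $z$ until $\ell(y,z)=c_\kappa$. Take $a,m,b,w$ from Lemma \ref{lem:key}, and put $s=\Xi(m)>0$ and $h=b-a$. The law $(1-w)\delta_a+w\delta_b$ has the same mean and variance as $\nu_m$. Therefore
\begin{equation}
\int q\,d\nu_m=(1-w)\,q(a)+w\,q(b) \label{eq:quad}
\end{equation}
for every polynomial $q$ of degree at most two. Choose
$$q(x)=1-s(x-b)-(1+sh)\frac{(x-b)^2}{h^2}.$$
This function is concave with $q(a)=0$ and $q(b)=1$, so $q\leq0$ on $(-\infty,a]$. Also $q(x)\leq1-s(x-b)\leq e^{-s(x-b)}$ for all $x$. Since $a\geq y$,
$$\Pr(X>y)\geq g(s)e^{-sb}\int_{(a,\infty)}e^{-s(x-b)}\,\nu_m(dx)\geq g(s)e^{-sb}\int q\,d\nu_m=w\,g(s)e^{-sb}.$$
Using $b\leq z$, then (\ref{eq:tangent}), then (\ref{eq:weights}), we find
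\begin{equation}
w\,g(s)e^{-sb}\geq w\,e^{I_m(z)-I(z)}\geq\gamma_\kappa e^{-I(z)}. \label{eq:last}
\end{equation}
This proves (\ref{eq:main}). The three special cases follow from Lemma \ref{lem:curv}.
\end{proof}

Part (i) can be stated in terms of quantiles. Suppose that $y,z\in M$ and
$$\Pr(X>y)\leq p\leq\Pr(X\geq y),\qquad e^{-I(z)}=p .$$
Thus $y$ is a true upper quantile of level $p$, and $z$ is its Chernoff estimate, also called the entropic value-at-risk \cite{ahmadi}. Then
$$0\leq\ell(y,z)\leq\pi .$$
The first inequality is the Chernoff bound. If the second failed, part (i) would apply to some $z'<z$ and give $\Pr(X>y)\geq e^{-I(z')}>p$.

To verify the condition on $\ell$, an upper bound for $V$ is enough. For instance, let $\bar X$ be the mean of $n$ iid variables with values in $[0,1]$, and let $I^{(1)}$ be the rate function of one of them. Every law on $[0,1]$ with mean $t$ has variance at most $t(1-t)$. So, for $y<z$ strictly between the mean and the essential supremum of a summand,
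$$\Pr(\bar X>y)\geq\left(1-\tfrac1n\right)^{n-1}e^{-nI^{(1)}(z)}
\quad\mbox{if}\quad\arcsin\sqrt z\geq\arcsin\sqrt y+\arcsin\tfrac1{\sqrt n}.$$

We should also ask when there is room for the shift. The unit vectors $f_\xi(x)=e^{\xi x/2}g(\xi)^{-1/2}$ move in $L^2(\mu)$ with speed $\frac12\sqrt{\Lambda''(\xi)}$. If $\ell(y,y^\ast)<\infty$, they converge to a unit vector as $\xi\uparrow\xi^\ast$. But they tend to zero almost everywhere, except in two cases. In the first, $X$ has an atom at its essential supremum $y^\ast$. Then
$$\Pr(X>y)\geq\Pr(X=y^\ast)=\lim_{z\uparrow y^\ast}e^{-I(z)},$$
so (\ref{eq:main}) holds with $z=y^\ast$. In the second, $\xi^\ast$ and $g(\xi^\ast)$ are both finite. Only in this second case can we be left without a bound at some $y\in M$.

The proof of Theorem \ref{thm:main} used one of the two inequalities in (\ref{eq:weights}). Together they give a converse for tests. Let $P\neq Q$ be mutually absolutely continuous probability measures, and let $dP_s\propto(dQ/dP)^s\,dP$ for $0<s<1$. A test on $n$ iid observations is a measurable function $\phi$ of the sample with values in $[0,1]$. Its error probabilities are
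$$\varepsilon_P=\int\phi\,dP^{\otimes n},\qquad\varepsilon_Q=\int(1-\phi)\,dQ^{\otimes n}.$$
Write $D$ for relative entropy. By the Chernoff bound, for each $s$ a likelihood ratio test achieves
$$\varepsilon_P\leq e^{-nD(P_s\|P)}\qquad\mbox{and}\qquad\varepsilon_Q\leq e^{-nD(P_s\|Q)}.$$
These are the exponents of Hoeffding \cite{hoeffding}.

\begin{theorem}
\label{thm:test}
Let $0<s_1<s_2<1$ satisfy
$$\int_{s_1}^{s_2}\left(\operatorname{Var}_{P_s}\log\frac{dQ}{dP}\right)^{1/2}ds\geq2\arcsin\frac1{\sqrt n}.$$
Then every test on $n$ observations satisfies
$$\varepsilon_P\geq\gamma_{1/n}\,e^{-nD(P_{s_2}\|P)}\qquad\mbox{or}\qquad
\varepsilon_Q\geq\gamma_{1/n}\,e^{-nD(P_{s_1}\|Q)}.$$
\end{theorem}
\begin{proof}
Let $X=\log(dQ^{\otimes n}/dP^{\otimes n})$, under $P^{\otimes n}$. This is a sum of $n$ iid variables, and $\xi^\ast\geq1$. For $y=\Lambda'(s_1)$ and $z=\Lambda'(s_2)$ we have
$$\ell(y,z)\geq c_{1/n},\qquad I(z)=nD(P_{s_2}\|P),\qquad I(y)-y=nD(P_{s_1}\|Q).$$
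Decreasing $s_2$ strengthens the conclusion, so we may assume that $\ell(y,z)=c_{1/n}$. Take $a,m,b,w$ from Lemma \ref{lem:key} with $\kappa=1/n$. Put $s=\Xi(m)\in(0,1)$, $h=b-a$, and
$$q_a=1+sh/2,\qquad q_b=1+(1-s)h/2 .$$
Let $q$ be the quadratic with $q(a)=q_a$, $q'(a)=(1-s)q_a$ and $q'(b)=-sq_b$. It is concave, and $q(b)=q(a)+\frac h2(q'(a)+q'(b))=q_b$. It is tangent at $a$ to the convex function $q_ae^{(1-s)(x-a)}$, and at $b$ to the convex function $q_be^{-s(x-b)}$. So it lies below both, and
$$q(X)\leq\phi\,q_be^{-s(X-b)}+(1-\phi)\,q_ae^{(1-s)(X-a)}.$$
Multiply by $e^{sX}$, integrate with respect to $P^{\otimes n}$, and apply (\ref{eq:quad}). The result is
$$g(s)\left(wq_b+(1-w)q_a\right)\leq q_be^{sb}\,\varepsilon_P+q_ae^{-(1-s)a}\,\varepsilon_Q .$$
Hence $\varepsilon_P\geq w\,g(s)e^{-sb}$ or $\varepsilon_Q\geq(1-w)g(s)e^{(1-s)a}$. In the first case we conclude by (\ref{eq:last}). In the second, $a\geq y$, (\ref{eq:tangent}) and (\ref{eq:weights}) give
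$$\varepsilon_Q\geq(1-w)\,e^{I_m(y)-I(y)+y}\geq\gamma_{1/n}\,e^{-(I(y)-y)},$$
as required.
\end{proof}

\section{Comparison with Earlier Lower Bounds}

The closest earlier result is Theorem 2.1 of \cite{theo}. Writing $m$ and $z$ for the points called $\alpha y$ and $\delta y$ there, it states that
\begin{equation}
\Pr(X\geq y)\geq\sup_{y<m<z}(1-A-B)\exp\left\{-I(m)-\Xi(m)(z-m)\right\}, \label{eq:theo}
\end{equation}
where $A=e^{-I_m(y)}$ and $B=e^{-I_m(z)}$. The reverse Chernoff--Cram\'er bound of Zhang and Zhou \cite[Lemma 1]{zhang} is the same three-term expression, with the two outer tilts left free. Either bound is informative only when $A+B<1$, and Lemma \ref{lem:key} shows how long a window guarantees this.

\begin{lemma}
\label{lem:positive}
If $y<z$ are points of $M$ and $\ell(y,z)>\pi$, then $A+B<1$ for some $m\in(y,z)$. No smaller constant has this property for all laws.
\end{lemma}
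\begin{proof}
Choose $z'<z$ with $\ell(y,z')=\pi$, and apply Lemma \ref{lem:key} to $[y,z']$ with $\kappa=1$. Then $A\leq1-w$ and $B<e^{-I_m(z')}\leq w$.

For a Bernoulli law with small mean, $M$ contains windows $[y,z]$ whose length is arbitrarily close to $\pi$. These carry no mass, so the Chernoff bounds for $\nu_m$ give $1-A-B\leq\nu_m([y,z])=0$.
\end{proof}

We do not claim that (\ref{eq:main}) exceeds the supremum in (\ref{eq:theo}) for every law and every $y$. It does so far out in two standard examples, although it involves no optimization.

The first is the standard normal law, for which Theorem \ref{thm:main}(iii) gives
$$\Pr(X>y)\geq e^{-3}\,e^{-y^2/2-2y},\qquad y>0 .$$
In (\ref{eq:theo}) put $m=y+u$ and $z=m+v$. A positive term requires $e^{-u^2/2}+e^{-v^2/2}<1$, and hence
$$u+v>\sqrt{2\log\tfrac1A}+\sqrt{2\log\tfrac1{1-A}}\geq2\sqrt{2\log2}>2.35 .$$
The middle expression is least at $A=1/2$, because its derivative has the sign of $\psi(A)-\psi(1-A)$ for the increasing function $\psi(A)=A\log(1/A)/(1-A)$. So the supremum in (\ref{eq:theo}) is at most $e^{-y^2/2-2.35y}$. Stroock's bound \cite{stroock}, in the form given in \cite{theo}, takes $v=u>1$ and replaces $1-A-B$ by $1-u^{-2}$. It is at most
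$$\sup_{u>1}\,2(u-1)e^{-y^2/2-2uy}=(ey)^{-1}e^{-y^2/2-2y}.$$

The second is the gamma law of shape $8$, which is the example plotted in \cite{theo}. Here $V(t)=t^2/8$, so we may take $\kappa=-1/8$. Then $\ell(y,z)=\sqrt8\log(z/y)$, $c_\kappa=\sqrt8\log2$ and $\gamma_\kappa=(8/9)^9$. We obtain
$$(8/9)^9\,e^{-I(2y)}\leq\Pr(X>y)\leq e^{-I(y)},\qquad y>8,$$
where $I(y)=y-8-8\log(y/8)$. This lower bound decays at exponential rate $2$. A numerical evaluation shows that $A+B<1$ requires $z/y$ to exceed approximately $2.26$, so that (\ref{eq:theo}) decays at least at that rate.

A second group of results is more precise but needs more information. For a fixed summand law and a threshold proportional to $n$, the Bahadur--Rao theorem \cite{bahadur} shows that the Chernoff bound is too large only by a factor of order $\sqrt n$. In that regime Theorem \ref{thm:main}(ii) gives up a factor that is exponential in $\sqrt n$. Finite-sample estimates of Bahadur--Rao type, such as \cite{fan}, rest on a normal approximation, and their constants and ranges depend on the law. Sharper inequalities are also available for particular exponential families \cite{harremoes}.

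Brazitikos and Chasapis \cite{brazitikos} reverse the Chernoff bound without a shift for log-concave laws, at the price of an arbitrarily small relative change in the exponent and a constant that depends on this change. They also show that $-\log\Pr(X\geq y)$ is asymptotic to $I(y)$ exactly when it is asymptotic to some convex function. Theorem \ref{thm:main} applies to laws that fail this condition as well.

Finally, Theorem \ref{thm:test} has the form of the alternative proved by Shannon, Gallager and Berlekamp \cite[Theorem 5]{sgb}. They apply Chebyshev's inequality at a single tilt, with a window of $2\sqrt2$ standard deviations and a factor $1/4$. Lungu and Kontoyiannis \cite{lungu} obtain much finer estimates for large $n$, with constants that involve third moments of the log-likelihood ratio. The constants in Theorem \ref{thm:test} do not depend on $P$ and $Q$, and we show next that they are optimal among such constants.

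\section{An Extremal Problem for the Shift and the Factor}

For a class $\mathcal C$ of nondegenerate laws with $\xi^\ast>0$ and a number $d>0$, the best factor available at shift $d$ is
$$G(\mathcal C,d)\doteq\inf\left\{\Pr(X>y)\,e^{I(z)}\;:\;\mu\in\mathcal C,\ \ y,z\in M,\ \ \ell(y,z)\geq d\right\}.$$
Let $\mathcal C_{1/n}$ consist of the laws of sums of $n$ iid variables, so that $\mathcal C_1$ contains all the laws under consideration. Let $\mathcal C_0$ consist of the infinitely divisible laws. For $\kappa<0$, let $\mathcal C_\kappa$ consist of the laws with $V''\geq-2\kappa$ on $M$.

\begin{theorem}
\label{thm:sharp}
For each of these classes, $G(\mathcal C_\kappa,d)=0$ when $d<c_\kappa$, and $G(\mathcal C_\kappa,c_\kappa)=\gamma_\kappa$. Likewise, for each $n$, the length in Theorem \ref{thm:test} cannot be reduced with any positive factor in place of $\gamma_{1/n}$, and at the stated length the factor cannot be increased.
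\end{theorem}
\begin{proof}
Theorem \ref{thm:main} gives $G(\mathcal C_\kappa,c_\kappa)\geq\gamma_\kappa$. For the upper bounds, take a small $\eta>0$ and the law with
$$g(\xi)=\left(1+\kappa\eta(e^\xi-1)\right)^{1/\kappa},$$
interpreted as a limit when $\kappa=0$. It is binomial, Poisson or negative binomial according as $\kappa$ is positive, zero or negative. It has mean $\eta$ and $V(t)=t(1-\kappa t)$, and it belongs to $\mathcal C_\kappa$. Put $y=2\eta$. Since $X$ takes nonnegative integer values,
$$\Pr(X>y)\leq\Pr(X\geq1)\leq\eta,\qquad\mbox{while}\qquad I(z)=\int_\eta^z\frac{z-t}{t(1-\kappa t)}\,dt .$$

Suppose that $d<c_\kappa$. Fix $\tau<1$ with
\begin{equation}
\int_0^\tau\frac{dt}{\sqrt{t(1-\kappa t)}}>d. \label{eq:tau}
\end{equation}
For small $\eta$ we have $\ell(y,\tau)\geq d$ and $I(\tau)=\tau\log(1/\eta)+O(1)$. Thus $\Pr(X>y)e^{I(\tau)}=O(\eta^{1-\tau})$, which tends to zero.

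Suppose next that $d=c_\kappa$ and $\kappa<1$. Since $V(1)>0$ and $\ell(y,1)=c_\kappa-O(\sqrt\eta)$, the equation $\ell(y,z)=c_\kappa$ has a solution $z=1+O(\sqrt\eta)$. Near $1$ we have $\Xi=O(\log(1/\eta))$, so $I(z)=I(1)+o(1)$. Furthermore,
$$I(1)=\int_\eta^1\left(\frac1t-\frac{1-\kappa}{1-\kappa t}\right)dt=\log\frac{\gamma_\kappa}{\eta}+o(1).$$
Hence $\Pr(X>y)e^{I(z)}\leq\gamma_\kappa+o(1)$.

When $\kappa=1$ and $d=\pi$, a Bernoulli law leaves no room for the shift. Let $X$ instead be the sum of two independent Bernoulli variables with odds $\eta$ and $\eta^3$. Tilting multiplies both odds by $e^\xi$. Choose $y$ and $z$ so that $e^{\Xi(y)}=2$ and $e^{\Xi(z)}=16\eta^{-2}$. Along a Bernoulli family, arc length is the increment of $2\arctan\sqrt{\mbox{odds}}$. We bound $\Lambda''$ from below by the tilted variance of the first summand when $e^\xi\leq\eta^{-2}$, and by that of the second otherwise. This gives
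\begin{align*}
\ell(y,z)&\geq2\arctan\eta^{-1/2}-2\arctan\sqrt{2\eta}+2\arctan(4\sqrt\eta)-2\arctan\sqrt\eta\\
&=\pi+(4-2\sqrt2+o(1))\sqrt\eta,
\end{align*}
which exceeds $\pi$ for small $\eta$. Also $z=1+O(\eta)$ and $g(\Xi(z))=16\eta^{-1}(1+O(\eta))$, so $I(z)=\log(1/\eta)+o(1)$. Since $\Pr(X>y)\leq\eta+\eta^3$, we get $\Pr(X>y)e^{I(z)}\leq1+o(1)$.

It remains to treat tests. Take any of the above examples with $\kappa=1/n$. Each has finite support and $0<y<1$. Let $P$ be the law of one of its $n$ iid summands, and let $Q$ be the tilt of $P$ with parameter $\theta>\Xi(z)$. Put $s_1=\Xi(y)/\theta$ and $s_2=\Xi(z)/\theta$. The integral in Theorem \ref{thm:test} then equals $\ell(y,z)/\sqrt n$, and
$$nD(P_{s_2}\|P)=I(z),\qquad nD(P_{s_1}\|Q)=I(y)-\theta y+\Lambda(\theta).$$
Let $\phi$ be the indicator of $\{X>0\}$. Then $\varepsilon_P=\Pr(X>y)$ and $\varepsilon_Q\leq e^{-\Lambda(\theta)}$. It follows that
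$$\varepsilon_P\,e^{nD(P_{s_2}\|P)}=\Pr(X>y)\,e^{I(z)},\qquad
\varepsilon_Q\,e^{nD(P_{s_1}\|Q)}\leq e^{I(y)-\theta y}.$$
Letting $\theta\to\infty$, and then $\eta\to0$, proves the last assertion.
\end{proof}

In these examples the law varies with $\eta$. For iid sums, the full shift can be needed even arbitrarily far out in the tail of one fixed law.

\begin{theorem}
\label{thm:single}
Let $X$ be a sum of $n\geq1$ iid variables whose probabilities at $k=0,1,2,\dots$ are proportional to $e^{-k^3}$. For every $d<c_{1/n}$ there are points $y_k<z_k$ tending to infinity such that $\ell(y_k,z_k)\geq d$ and $\Pr(X>y_k)\,e^{I(z_k)}\to0$.
\end{theorem}
\begin{proof}
Tilt a summand with parameter $3k^2+3k+1+u$. For $j\geq-k$, the tilted probability of $k+j$ is proportional to
$$\exp\left\{uj-j(j-1)(3k+j+1)\right\},$$
and $3k+j+1>2k$. As $k\to\infty$, only $j=0$ and $j=1$ survive. By dominated convergence, the tilted mean minus $k$ tends to $p=e^u/(1+e^u)$ and the tilted variance tends to $p(1-p)$, locally uniformly in $u$. Consequently $V(nk+t)\to t(1-t/n)$ for $0<t<1$.

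Choose $\tau<1$ as in (\ref{eq:tau}) with $\kappa=1/n$, and put $y_k=nk$ and $z_k=nk+\tau$. By Fatou's lemma, $\ell(y_k,z_k)\geq d$ for all large $k$. Since $X$ is integer valued, the Chernoff bound at $nk+1$ gives
$$\Pr(X>y_k)\,e^{I(z_k)}\leq e^{I(nk+\tau)-I(nk+1)}\leq e^{-(1-\tau)\Xi(nk)}.$$
The right hand side tends to zero, because $\xi^\ast=\infty$ and hence $\Xi(nk)\to\infty$.
\end{proof}

\section{Conclusions and Further Questions}

On the interval of tilted means, the Chernoff bound overestimates a quantile by at most $\pi$ in the metric $\sqrt{\Xi'}\,dt$. For sums of $n$ iid variables, the shift needed for a reversion up to a constant factor decreases from $\pi$ to $2$ as $n$ grows. All of these bounds can be evaluated from $\Xi$ and its integral $I$, and independence enters only through a lower bound on $(1/\Xi')''$.

We have determined $G(\mathcal C_\kappa,d)$ for $d\leq c_\kappa$. Its value for larger $d$ remains open, as does the least shift for other natural classes, such as the log-concave laws.

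In several dimensions, Theorem \ref{thm:main} applies to each linear functional. It therefore bounds the probabilities of half-spaces, with constants that do not depend on the dimension. General convex sets need further hypotheses: for the uniform law on a circle, the tilted means fill an open disc that carries no mass. It would be interesting to know which hypotheses restore a reversion by a fixed shift.

\end{document}
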